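# Nearly Parametric Precision on $\alpha_s$ and a Wilson Coefficient with an Unparametrised Non-Singlet PDF at Leading Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fits that extract physics parameters together with Parton Distribution Functions (PDFs) restrict the PDFs to a basis or regularise them. We determine how much precision survives without this restriction. The setting is $n$ Gaussian bins of a non-singlet structure function, with leading-order evolution and one-loop running, on a fixed kinematic window that stops short of $x=1$. We construct a confidence region for $\alpha_s$ and a dimension-six Wilson coefficient that has finite-sample coverage for every PDF in an $L^1$ ball. If the true PDF is non-negative and not identically zero in the unmeasured large-$x$ region, the width is $n^{-1/2+o(1)}$ in both parameters. For the Wilson coefficient it exceeds $n^{-1/2}$ by a factor of at most $\exp\{(\ln n)^{1/2+o(1)}\}$. If the true PDF is also Hölder continuous, and analytic on the window, every valid interval loses a factor of at least $\exp\{(\ln n)^{1/3-o(1)}\}$. The optimal exponent is then exactly $1/2$, although the root-$n$ rate is unattainable. At the same PDFs, leaving the coefficient $\beta_0$ of the beta function free costs a power of $n$, because of a monodromy identity for the evolution kernel. A weaker stability bound for the Wilson coefficient extends to truncated higher-order predictions with any number of flavours.

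## 1 Introduction

The PDFs that enter a measurement of the strong coupling, or a search for new physics, are fitted to data that depend on the parameters being measured. Ignoring this biases $\alpha_s$ [1] and can hide Effective Field Theory (EFT) effects inside the PDFs [2–4].

Zhu, ter Hoeve, Kuusela, Ubiali and Wasserman [5] recently formulated this as a semiparametric problem, with the PDF as an infinite-dimensional nuisance parameter. They derived a one-step estimator of a Wilson coefficient from Deep Inelastic Scattering (DIS) data, and tested it with a PDF made of eight B-splines. Their asymptotic theorem assumes that the efficient information per data point has a positive limit. This leaves a basic question open. How much of the precision comes from the data and from QCD, and how much from the choice of basis?

The difficulty lies at large $x$. DGLAP evolution at a given $x$ involves the PDF at all larger $x$, whereas the data used in Ref. [5] end at $x=0.75$ for BCDMS and $x=0.65$ for HERA. The unmeasured region therefore feeds an unknown function into every bin. Truncated moments remove the need to extrapolate to small $x$ [6,7], but Forte and Magnea pointed out that their equations do not close on an interval ending below $x=1$ [6]. Parametrisation-free reconstruction of the PDFs themselves, with the physics parameters known, is formulated in Ref. [8].

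We answer the question for a non-singlet PDF at leading order (LO), with $n$ bins on a fixed window. Let the true PDF be non-negative and non-zero in the unmeasured region, Hölder continuous, and analytic on the window. The length of the best confidence interval that is valid over an $L^1$ ball of PDFs, multiplied by $\sqrt n$, then obeys the following bounds.

| Parameter | Lower bound | Upper bound |
|---|---|---|
| Wilson coefficient, $\beta_0$ known | $\exp\{(\ln n)^{1/3-o(1)}\}$ | $\exp\{(\ln n)^{1/2+o(1)}\}$ |
| $\alpha_s$, $\beta_0$ known | $\exp\{(\ln n)^{1/3-o(1)}\}$ | $n^{o(1)}$ |
| $\alpha_s$, $\beta_0$ unknown | a positive power of $n$ | not determined |

The upper bounds hold jointly and need no smoothness of the PDF. Removing the parametrisation thus costs less than any power of $n$ when $\beta_0$ is known, but more than any power of $\ln n$.

The closest statistical results concern other inverse problems. Ref. [9] treats an unknown parameter of a linear forward operator when the information is positive. Nickl and Paternain [10] showed that the information can vanish in the Darcy problem, and Ref. [11] finds the resulting rates, with polynomial or logarithmic losses. We know of no earlier result on optimal rates for parameters of DGLAP evolution.

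Several of our tools are borrowed. We invert a goodness-of-fit test, as in Ref. [12], and control lengths through a modulus of continuity [13]. Eliminating a nuisance function with approximate moment conditions is the idea of approximate functional differencing [14]. We construct such conditions by Siegel's method of auxiliary polynomials [15]. The lower bounds rest on approximation by solutions of a nonlocal equation, as in Ref. [16], which we quantify by duality, as in Ref. [17]. Those two papers prescribe exterior data at all times. Here only the PDF at the initial scale can be chosen.

Sect. 2 defines the model, and Sect. 3 states the bounds for $\alpha_s$ and the Wilson coefficient. Sect. 4 treats an unknown $\beta_0$, and Sect. 5 treats higher orders. We conclude in Sect. 6. The proofs are in the appendices.

## 2 PDF Model

### 2.1 Forward Map

Let $u=\ln(1/x)$ and $\ell=\ln(Q^2/Q_0^2)$. Let $f(u)=xq(x,Q_0^2)$ be a non-singlet combination such as $T_3$ or $V$, extended by zero to $u<0$. At LO the structure function is proportional to $xq(x,Q^2)=K_tf(u)$, where $K_t=e^{t\mathcal P}$ and

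$$
\mathcal Pf(u)=\int_0^\infty[f(u-v)-f(u)]\,\Pi(v)\,dv,\qquad \Pi(v)=\frac{e^{-v}+e^{-3v}}{2(1-e^{-v})}. \tag{2.1}
$$

The evolution time satisfies $dt=(C_F/\pi)\,\alpha_s\,d\ell$. With $\alpha=\alpha_s(Q_0^2)$ and one-loop running, it is

$$
t_\alpha(\ell)=B\ln(1+\ell/\ell_\alpha),\qquad B=\frac{4C_F}{\beta_0},\qquad \ell_\alpha=\frac{4\pi}{\beta_0\alpha}. \tag{2.2}
$$

The operator $K_t$ multiplies the Laplace transform $\hat f(s)=\int_0^\infty e^{-su}f(u)\,du$ by $e^{-t\Psi(s)}$, where

$$
\Psi(s)=\int_0^\infty(1-e^{-sv})\Pi(v)\,dv=\tfrac12[\psi(s+1)+\psi(s+3)]+\gamma_E-\tfrac34 \tag{2.3}
$$

and $\psi$ is the digamma function. For $t>0$, $K_t$ is convolution with a probability density $p_t$ on $(0,\infty)$.

### 2.2 EFT Correction and Data

We adopt the EFT factor of Ref. [5], so that the prediction is

$$
T_{\theta,f}(u,\ell)=\nu_c(\ell)\,K_{t_\alpha(\ell)}f(u),\qquad \nu_c=1+ck+c^2k^2,\qquad k=Q^2/\Lambda^2. \tag{2.4}
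$$

The parameter $\theta=(\alpha,c)$ lies in a compact rectangle $\Theta\subset(0,\infty)\times\mathbb R$. The PDF lies in

$$
\mathcal F=\Big\{f:\int_0^\infty|f(u)|\,du\le M\Big\}.
$$

Since $\int f\,du=\int q\,dx$, this class contains every non-negative distribution that obeys a number sum rule with value at most $M$.

The window is $W=[u_-,u_+]\times[\ell_-,\ell_+]$, with $0<u_-<u_+$ and $0<\ell_-<\ell_+$. The unmeasured large-$x$ region is $0<u<u_-$. We divide $W$ into a $\sqrt n\times\sqrt n$ grid of equal bins with centres $z_i$, and write $\mathbf T(\theta,f)$ for the vector of bin averages of (2.4). The data are

$$
\boldsymbol y\sim\mathcal N(\mathbf T(\theta,f),\boldsymbol\Sigma).
$$

The covariance $\boldsymbol\Sigma$ is known, and its eigenvalues lie between two positive constants independent of $n$.

## 3 Inference with an Unparametrised PDF

### 3.1 Estimation Strategy

We compare data and theory only through smooth averages. For $\boldsymbol v\in\mathbb R^n$, define

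$$
\|\boldsymbol v\|_*=\sup\Big\{\Big|\frac1n\sum_i\phi(z_i)v_i\Big|:\ \|\phi\|_{H^3(W)}\le1\Big\}.
$$

Equivalently, $\|\boldsymbol v\|_*^2=n^{-2}\boldsymbol v^\top\mathbf G\boldsymbol v$, where $\mathbf G$ is the reproducing kernel of the Sobolev space $H^3(W)$ evaluated at the bin centres.

Fix $0<\gamma<1/2$, and let $r_n$ be the $(1-\gamma)$-quantile of $\|\boldsymbol v\|_*$ for $\boldsymbol v\sim\mathcal N(0,\boldsymbol\Sigma)$. The confidence region is

$$
\mathcal R_n=\Big\{\theta\in\Theta:\ \inf_{f\in\mathcal F}\|\boldsymbol y-\mathbf T(\theta,f)\|_*\le r_n\Big\}. \tag{3.1}
$$

For each $\theta$ the minimisation is convex. It needs neither a preliminary fit nor a regularisation parameter.

### 3.2 Attainable Precision

We use two conditions on the true PDF.

- **(P)** $f\ge0$ on $(0,u_-)$, and $f$ is not almost everywhere zero there.
- **(R)** $f$ is Hölder continuous on $[0,u_+]$ and real-analytic near $[u_-,u_+]$.

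Both hold for $xq\propto x^a(1-x)^b$ with $a,b>0$. Below, $C$ and $b$ denote large and small positive constants. They may depend on the model and on the true $(\theta,f)$, and may change from line to line.

**Theorem 1.** *For all $n$, $\theta\in\Theta$ and $f\in\mathcal F$, the region $\mathcal R_n$ contains $\theta$ with probability at least $1-\gamma$. Suppose also that $f$ satisfies (P), and let $\epsilon>0$. Then, with probability tending to one, every $(\alpha',c')\in\mathcal R_n$ satisfies*

$$
|c'-c|\le n^{-1/2}\exp\{C(\ln n)^{1/2}(\ln\ln n)^3\},\qquad |\alpha'-\alpha|\le n^{-1/2+\epsilon}.
$$

**Remark 1.** Coverage is uniform over $\Theta\times\mathcal F$. The width bound holds at each fixed truth, including the Standard Model point $c=0$. The window may be arbitrarily small.

**Remark 2.** The proof is in Appendix B. Up to an error $n^{-1/2}$, all smoothed DGLAP solutions satisfy one linear differential equation in $(u,t)$, of order about $\sqrt{\ln n}$. The EFT signal violates every such equation by a quantifiable amount. The $\alpha_s$ signal needs a different equation, built from the fact that $p_1$ is analytic at the origin.

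### 3.3 Limits on the Precision

Fix an integer $r\ge0$, and consider the small family

$$
\mathcal F_n(f)=\Big\{f+h:\ h\in C_c^\infty(0,u_-),\ \int h=0,\ \|h\|_{C^r}\le n^{-1/3},\ f+h\ge0\text{ on }(0,u_-)\Big\}.
$$

If $f\in\mathcal F$ satisfies (P), this family is contained in $\mathcal F$. Call a confidence interval *locally valid* if it has coverage at least $1-\gamma$ for all values of the unknown parameters and all PDFs in $\mathcal F_n(f)$.

**Theorem 2.** *Let $\theta$ be interior to $\Theta$, and let $f\in\mathcal F$ satisfy (P) and (R). At $(\theta,f)$, every locally valid interval for $c$ or for $\alpha$ has length at least*

$$
n^{-1/2}\exp\{b(\ln n/\ln\ln n)^{1/3}\}
$$

*with probability at least $1-2\gamma-o(1)$. This holds even if the other parameter is known.*

**Remark 3.** The competing PDFs are smooth perturbations of the truth that respect positivity and the sum rule. They agree with the truth at $Q_0$ throughout the measured range of $x$. The proof, in Appendix C, also shows that the limiting information in Assumption (A1) of Ref. [5] is zero for this model. Theorem 1 shows that the exponent of the rate is nevertheless unaffected.

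## 4 Application: $\beta_0$ from Scaling Violations

The coefficient $\beta_0$ counts coloured degrees of freedom, so one may wish to measure it too. This changes the exponent.

**Theorem 3.** *Make the assumptions of Theorem 2, and let $\beta_0$ also be unknown, ranging over an open interval. Then every locally valid interval for $\alpha$ or for $\beta_0$ has length at least $n^{-1/2+b}$, with probability at least $1-2\gamma-o(1)$. The same bound holds for $\alpha$ if the coupling is frozen, that is, if (2.2) is replaced by $t=C_F\alpha\ell/\pi$.*

**Remark 4.** In both cases a change of parameters rescales $t$, which produces the signal $t\,\mathcal PK_tf$. The kernel $p_t(v)$ has a branch point at $v=-2\pi i$, and its discontinuity there is exactly $-2\pi i t$ times a translate of $p_t$ (Lemma 3). The unmeasured PDF can therefore imitate this signal at polynomial cost. With a known, non-zero $\beta_0$, the $\alpha_s$ signal instead contains $e^{-t/B}\mathcal PK_tf$, which is much harder to imitate. The running of the coupling is thus essential to Theorem 1.

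## 5 Application: Wilson Coefficients at Higher Orders

In this section $\alpha_s$ is known. It runs at any fixed number of loops on the asymptotically free branch, with $n_f\in\{3,4,5\}$. Let $\tau=-\ln\alpha_s(Q^2)$, and let $f$ be a vector of flavours, each in $\mathcal F$. Consider $T_{c,f}=\nu_cF_f$, where the Laplace transform of $F_f$ in $u$ is

$$
\hat F_f(s,\tau)=\sum_{j=0}^J e^{-j\tau}\,\mathbf C_j(s)^\top e^{\tau\boldsymbol\Gamma(s)}\,\mathbf U(s)\hat f(s). \tag{5.1}
$$

This is the structure of the truncated solution of the evolution equations [18]. Assume that, on the line $\operatorname{Re}s=s_0>0$ used for Laplace inversion, $\mathbf C_j$ and $\mathbf U$ are polynomially bounded and $\|\boldsymbol\Gamma(s)\|\le C\ln(2+|s|)$.

For a rectangle $D$, let $\|e\|_D$ be the supremum of $|\int e\phi|$ over functions $\phi$ supported in $D$ with $\|\phi\|_{C^3}\le1$.

**Theorem 4.** *In this model, suppose that $F_f$ does not vanish identically in the interior of $W$. Suppose also that $c\ne0$, or that the running has at least two loops. Let $\varepsilon$ be small. For every $c'$ in a fixed compact set and every admissible $f'$, the bound $\|T_{c,f}-T_{c',f'}\|_W\le\varepsilon$ implies*

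$$
|c'-c|\le\varepsilon\exp\Big\{C\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\Big\}.
$$

The proof is in Appendix D. On any class of such PDFs whose predictions are bounded in $L^1(W)$, the construction (3.1) therefore gives intervals of length $n^{-1/2+o(1)}$, by the argument that opens Appendix B.

## 6 Discussion and Conclusion

In the LO non-singlet model with known $\beta_0$, a bound on the $L^1$ norm of the PDF is enough to measure $\alpha_s$ and a Wilson coefficient with the parametric exponent. Under (P) and (R), an interval of length exactly of order $n^{-1/2}$ must rely on further assumptions about the large-$x$ PDF. If $\beta_0$ is also fitted, a power of $n$ is lost.

Our bounds are asymptotic, and we have not evaluated their constants for existing data. We have not closed the gap between the exponents $1/3$ and $1/2$ for the Wilson coefficient. Nor have we found the size of the $n^{o(1)}$ factor for $\alpha_s$, or an upper bound in the setting of Theorem 3. The arguments for $\alpha_s$ use the LO non-singlet kernel. Singlet evolution, higher orders for $\alpha_s$, and hadronic data remain open.

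## A Properties of the Evolution Kernel

**Propagation of smallness.** We repeatedly use the two-constants theorem. Suppose an analytic function is bounded by $A$ on a domain and by $\varepsilon\le A$ on a segment in it. Then it is bounded by $\varepsilon^\vartheta A^{1-\vartheta}$ on any compact subset, with $\vartheta\in(0,1)$ depending only on the geometry. The same holds for continuation along a fixed path.

**Symbols.** For $\mu$ analytic and polynomially bounded on $\operatorname{Re}s\ge1$, the operator $\mu(\partial)$ multiplies Laplace transforms in $u$ by $\mu(s)$. It preserves support in $[0,\infty)$. If $|\mu\hat g|\le A|s|^{-2}$, Laplace inversion gives $|\mu(\partial)g(u)|\le CAe^u$.

On $\operatorname{Re}s\ge1$ we have $\operatorname{Re}\Psi\ge0$ and $|\Psi(s)-\ln s|\le C$. Hence

$$
|e^{-t\Psi(s)}|\le(C|s|)^{|t|},\qquad t\in\mathbb C. \tag{A.1}
$$

Moreover, $e^{-t\Psi}$ is bounded when $\operatorname{Re}t\ge0$ and $\operatorname{Im}t$ is bounded. These bounds define $K_t$ for complex $t$.

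**Notation.** Put

$$
\delta=\frac{u_+-u_-}{3},\qquad u_1=u_-+\delta,\qquad u_2=u_-+2\delta,\qquad I=[u_1,u_2],\qquad \omega=2\pi iB.
$$

Fix a sufficiently small $\delta_0\le\delta/2$. Let $\chi_N$ be the $N$-fold convolution of the uniform density on $[0,\delta_0/N]$. It is supported in $[0,\delta_0]$ and satisfies

$$
|s^j\hat\chi_N(s)|\le(2N/\delta_0)^j\quad(\operatorname{Re}s\ge0,\ 0\le j\le N),\qquad \hat\chi_N(\sigma)\ge e^{-\delta\sigma/2}\quad(\sigma\ge0). \tag{A.2}
$$

**Lemma 1.** *Let $\mathbb S=\{|\operatorname{Im}v|<2\pi\}$. For $v>0$ and $\sigma\ge0$,*

$$
p_t(v)=v^{t-1}A_t(v),\qquad K_t(e^{\sigma v}1_{v>0})=v^tE_{t,\sigma}(v),
$$

*where $A_t$ and $E_{t,\sigma}$ are analytic in $v\in\mathbb S$ and entire in $t$. For $(t,v)$ in a compact set, $|E_{t,\sigma}(v)|\le Ce^{C\sigma}$. Moreover, $|p_1^{(i)}(v)|\le C\,i!\,e^{v/2}$ for all $i\ge0$ and $v\ge0$.*

*Proof.* The function $\rho(v)=\Pi(v)-1/v$ is analytic in $\mathbb S$. Differentiating (2.3) shows that $\Psi(s)=\ln s+\rho_0-\hat\rho(s)$ for a constant $\rho_0$. Therefore

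$$
K_t=e^{-\rho_0t}\,\partial^{-t}(1+\rho_t*),\qquad \rho_t=\sum_{j\ge1}\frac{t^j\rho^{*j}}{j!}.
$$

On a convex subset of $\mathbb S$ that contains $0$ and on which $|\rho|\le C$, we have $|\rho^{*j}(v)|\le C^j|v|^{j-1}/(j-1)!$. So $\rho_t$ is analytic in $\mathbb S$. For $\zeta$ analytic in $\mathbb S$,

$$
\partial^{-t}\zeta(v)=\frac{v^t}{\Gamma(t)}\int_0^1(1-y)^{t-1}\zeta(vy)\,dy,
$$

and integration by parts continues this formula to all $t$. This proves the claims about $A_t$ and $E_{t,\sigma}$.

Finally, $\rho$ is bounded on the half-strip $\operatorname{Re}v\ge-1$, $|\operatorname{Im}v|\le1$. There $|p_1(v)|\le Ce^{C\sqrt{|v|}}$, and Cauchy's estimate gives the last claim. ∎

The next lemma says that a filtered PDF cannot be small on the window at both of the times $0$ and $\omega$.

**Lemma 2.** *Let $f\in\mathcal F$ satisfy (P). There are constants $C$ and $\sigma_0$ with the following property. Suppose $\mu$ is analytic on $\operatorname{Re}s\ge1$, with $|\mu(s)|\le A|s|^{-3}$, and $|\mu(\sigma)|\ge Ae^{-\delta\sigma}$ at some real $\sigma\ge\sigma_0$. Then $G=\mu(\partial)f$ satisfies*

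$$
\max_I\,(|G|+|K_\omega G|)\ge Ae^{-C\sigma}.
$$

*Proof.* Take $A=1$, call the maximum $\varepsilon$, and assume $\varepsilon\le1$. We have $|G|+|G'|\le Ce^u$. Put

$$
Z(z)=\int_0^{u_1}p_\omega(z-v)G(v)\,dv,\qquad \bar p(v)=v^\omega E_{\omega,0}(v).
$$

Integrating $K_\omega G=\bar p*G'$ by parts gives, for $u\in(u_1,u_2]$,

$$
K_\omega G(u)=Z(u)+\bar p(u-u_1)G(u)+\int_{u_1}^up_\omega(u-v)[G(v)-G(u)]\,dv.
$$

Here $|p_\omega(v)|\le C/v$ and $|G(v)-G(u)|\le C\sqrt{\varepsilon(u-v)}$. Thus $|Z|\le C\sqrt\varepsilon$ on the upper half of $I$.

By Lemma 1, $(z-u_1)^{-\omega}Z(z)$ is single-valued and analytic on $\mathbb S\setminus[0,u_1]$, and bounded on compact subsets. It is therefore at most $C\varepsilon^\vartheta$ on a fixed loop around $[0,u_1]$.

For $0\le v<u_1$ we claim that

$$
\oint p_t(z-v)(z-u_1)^{-t}E_{-t,\sigma}(u_1-z)\,dz=2i\sin(\pi t)\,e^{\sigma(u_1-v)}.
$$

For $0<\operatorname{Re}t<1$, this follows by collapsing the loop onto $[v,u_1]$ and using $K_tK_{-t}=1$. Both sides are entire in $t$, so it also holds at $t=\omega$, where $\sin\pi t\ne0$.

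Integrating this identity against $G(v)$ gives $|\int_0^{u_1}e^{-\sigma v}G(v)\,dv|\le Ce^{C\sigma}\varepsilon^\vartheta$. Adding the contributions of $I$ and $(u_2,\infty)$, we obtain

$$
|\hat G(\sigma)|\le Ce^{C\sigma}\varepsilon^\vartheta+Ce^{-\sigma u_2}.
$$

On the other hand, (P) gives $\hat f(\sigma)\ge e^{-\sigma u_-}$ for large $\sigma$, so $|\hat G(\sigma)|\ge e^{-\sigma u_1}$. Since $u_1<u_2$, the lemma follows. ∎

## B Validity of the Confidence Region

We prove Theorem 1. Coverage holds because $\theta\in\mathcal R_n$ whenever $\|\boldsymbol y-\mathbf T(\theta,f)\|_*\le r_n$.

The mean square of this norm is $n^{-2}\operatorname{tr}(\mathbf G\boldsymbol\Sigma)\le C/n$, so $r_n\le Cn^{-1/2}$. Replacing a Lipschitz test function by its values at the bin centres costs $Cn^{-1/2}$, because the predictions are bounded in $L^1(W)$. Hence, with probability tending to one, every $\theta'\in\mathcal R_n$ admits an $f'\in\mathcal F$ such that

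$$
\|T_{\theta,f}-T_{\theta',f'}\|_W\le\varepsilon, \tag{B.1}
$$

with $\varepsilon=n^{-1/2}\ln n$. It remains to prove the following deterministic estimate.

**Proposition 1.** *Fix $\theta\in\Theta$ and $f\in\mathcal F$ satisfying (P). As $\varepsilon\to0$, uniformly over $(\theta',f')\in\Theta\times\mathcal F$ satisfying (B.1),*

$$
|c'-c|\le\varepsilon\exp\{C(\ln\tfrac1\varepsilon)^{1/2}(\ln\ln\tfrac1\varepsilon)^3\},\qquad |\alpha'-\alpha|\le\varepsilon^{1-o(1)}.
$$

### B.1 Identifiability and Linearisation

We first show that $\Delta=|\theta'-\theta|$ tends to zero. Otherwise, weak compactness gives a $\theta'\ne\theta$ and a finite measure $f'$ with $T_{\theta',f'}=T_{\theta,f}$ inside $W$. This identity continues analytically in $\ell$.

Suppose $\alpha'\ne\alpha$. Continuing around $-\ell_\alpha$ but not around $-\ell_{\alpha'}$ gives $K_{t+\omega}f=K_tf$ on $(u_-,u_+)$ for all $t$. Take $\mu=\hat\chi_4(e^{-\omega\Psi}-1)$. Then $G=\mu(\partial)f$ and $K_\omega G$ vanish on $I$. This contradicts Lemma 2 at any large $\sigma$ with $e^{-\omega\Psi(\sigma)}=-1$.

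Suppose $\alpha'=\alpha$ and $c'\ne c$. Take a test function $\zeta$ supported in $(u_-,u_+)$ whose transform decays like $e^{-|s|^{1/2}}$ on vertical lines. By Lemma 2, we can choose it so that $g(t)=\langle\zeta,K_tf\rangle$ is not identically zero. By (A.1), both $g$ and $g_1(t)=\langle\zeta,K_tf'\rangle$ are entire and bounded by $Ce^{C|t|^2}$. Jensen's formula shows that each has $O(R^2)$ zeros in $|t|\le R$. As a function of $t$,

$$
k(t)=k_0\exp(\ell_\alpha e^{t/B}),\qquad k_0>0.
$$

For $c\ne0$, the factor $\nu_c$ vanishes where $ck=e^{\pm2\pi i/3}$. This gives exponentially many zeros in $|t|\le R$, none of them shared with $\nu_{c'}$. The same is true with $c$ and $c'$ exchanged. At least one of them is non-zero, so $\nu_cg=\nu_{c'}g_1$ is impossible.

Thus $\Delta\to0$. Use $t=t_{\alpha'}(\ell)$ as a coordinate, divide (B.1) by $\nu_{c'}$, and expand to first order. The first two $t$-derivatives of $K_tf$ are bounded in the weak norm. On a fixed rectangle $D=[u_-,u_+]\times[t_-,t_+]$ with $t_->0$, we obtain

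$$
\big\|K_th-\Delta_c\,w(t)K_tf-\Delta_\alpha\,\kappa(t)\mathcal PK_tf\big\|_D\le\eta:=C(\varepsilon+\Delta^2). \tag{B.2}
$$

Here $h=f'-f$, $\Delta_c=c-c'$, $\Delta_\alpha=\alpha-\alpha'$, and

$$
w=\frac{k+2ck^2}{1+ck+c^2k^2},\qquad \kappa(t)=\frac B\alpha\,(1-e^{-t/B}).
$$

### B.2 The Wilson Coefficient

Let $N=\lceil\ln(1/\eta)\rceil$, $\chi=\chi_N$ and $m=\lceil C_1\sqrt N\rceil$. In this subsection, $\mathcal E$ denotes any quantity of the form $e^{Cm\ln m}$.

*Step 1: an equation that nearly annihilates the nuisance terms.* Let $P(s,\lambda)$ be a real polynomial of degree less than $m$ in each variable, whose largest coefficient has modulus one. Consider the three kernels with Laplace transforms

$$
\hat\chi\,P(s,-\Psi),\qquad \hat\chi\,\Psi P(s,-\Psi),\qquad \hat\chi\,\Psi P(s,-\Psi-1/B).
$$

By (A.2), their derivatives of order $j=\lfloor N/2\rfloor$ are at most $(2N/\delta_0)^j\mathcal E$ on $[0,u_+]$.

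Require all three kernels to vanish at $C_2N$ equally spaced points of this interval, with $C_2$ a large integer. These are $3C_2N$ homogeneous linear conditions on $m^2$ coefficients, so a non-zero solution exists if $C_1^2>3C_2$. The interpolation remainder formula at the $j$ nearest nodes then bounds each kernel on $[0,u_+]$ by

$$
\frac1{j!}\Big(\frac{2ju_+}{C_2N}\Big)^j\Big(\frac{2N}{\delta_0}\Big)^j\mathcal E\le e^{-N}\mathcal E.
$$

Apply $\mathcal D=P(\partial_u,\partial_t)\hat\chi(\partial_u)\hat\chi(\partial_t)$ to the expression in (B.2), at points of $I\times I'$, where $I'=[t_-+\delta_0,t_+]$. This amounts to testing against a function of $C^3$ norm at most $\mathcal E$. The first and third terms become convolutions of the three kernels with functions bounded in $L^1$. Therefore

$$
|\Delta_c|\,X_*\le\eta\,\mathcal E,\qquad X=\mathcal D(wK_tf),\qquad X_*=\max_{I\times I'}|X|. \tag{B.3}
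$$

*Step 2: a contour integral of the signal is not small.* By Cauchy's estimate, there is a $\lambda$ with $|\lambda|=1$ such that $P(\cdot,\lambda)$ has a coefficient of modulus at least one. For the contours $\mathcal C$ chosen below, integration by parts gives

$$
\int_{\mathcal C}e^{-\lambda t}X\,dt=G:=\mu(\partial)f,\qquad \int_{\mathcal C+\omega}e^{-\lambda t}X\,dt=e^{-\lambda\omega}K_\omega G, \tag{B.4}
$$

where

$$
\mu(s)=\hat\chi(\lambda)P(s,\lambda)\hat\chi(s)\Omega(s),\qquad \Omega(s)=\int_{\mathcal C}e^{-(\lambda+\Psi(s))t}w(t)\,dt.
$$

The second identity uses the $\omega$-periodicity of $w$. Also $|\hat\chi(\lambda)|\ge1/2$ for small $\delta_0$.

If $c\ne0$, then $w$ has simple poles off the real axis. Let $\mathcal C$ be a small circle around one of them, $t_*$, and take $\delta_0$ much smaller than its radius. Then $\Omega(s)$ is a non-zero constant times $e^{-(\lambda+\Psi(s))t_*}$.

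If $c=0$, then $w=k_0e^z$ with $z=\ell_\alpha e^{t/B}$. Let $\mathcal C$ correspond to Hankel's contour in $z$, made of the unit circle and the rays $\arg z=\pm\pi$. The function $w$ decays doubly exponentially along these rays, and

$$
\Omega(s)=2\pi iBk_0\,\frac{\ell_\alpha^{\,y}}{\Gamma(1+y)},\qquad y=B(\lambda+\Psi(s)).
$$

In both cases $\Omega$ is polynomially bounded on $\operatorname{Re}s\ge1$, and $|\Omega(\sigma)|\ge e^{-C(\ln\sigma)^2}$ for large real $\sigma$. In particular, $|\mu(s)|\le A|s|^{-3}$ with $A=e^{C_3m\ln m}$.

Let $\sigma_1=C_4m\ln m$. The polynomial $P(\sigma_1\,\cdot\,,\lambda)$ has a coefficient of modulus at least one, so some $\sigma\in[\sigma_1,2\sigma_1]$ satisfies $|P(\sigma,\lambda)|\ge C^{-m}$. For $C_4$ large, (A.2) then gives $|\mu(\sigma)|\ge Ae^{-\delta\sigma}$. By Lemma 2, one of the integrals (B.4) has modulus at least $e^{-C_5m\ln m}$ at some $u\in I$.

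*Step 3: return to the real window.* If $c\ne0$, then $X$ is analytic in $t$ away from the horizontal segments of length $\delta_0$ that start at the poles. It is bounded by $\mathcal E$ on each fixed compact subset of this connected domain. Propagation of smallness bounds both integrals by $X_*^\vartheta\mathcal E$. Hence $X_*\ge e^{-Cm\ln m}$.

If $c=0$, then $|X|\le\mathcal E\exp(-be^{\operatorname{Re}t/B})$ on the unbounded parts of both contours. Fix $t_0\in I'$ and put $R=B\ln(C_6m\ln m)$. For $C_6$ large, the parts outside $|t-t_0|\le R$ contribute less than $\frac12e^{-C_5m\ln m}$.

By (A.1) and (A.2), $|X|\le\mathcal E$ on $|t-t_0|\le R+1$. Propagation of smallness gives $|X|\le X_*^\vartheta\mathcal E$ on $|t-t_0|\le1$. We may assume $X_*\le1$. Hadamard's three-circles theorem, with radii $1$, $R$ and $R+1$, then gives $|X|\le X_*^{\vartheta/R^2}\mathcal E$ on $|t-t_0|\le R$. Hence $X_*\ge e^{-Cm(\ln m)^3}$.

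In either case, (B.3) yields

$$
|\Delta_c|\le\eta\exp\{C\sqrt N(\ln N)^3\}. \tag{B.5}
$$

### B.3 The Strong Coupling

Put $\Delta'=B\Delta_\alpha/\alpha$, $h_1=h-\Delta'\mathcal Pf$ and $\eta_1=\eta+C|\Delta_c|$. Then $|\hat h_1(s)|\le C|s|$, and (B.2) gives

$$
\|e_1\|_D\le\eta_1,\qquad e_1=K_th_1+\Delta'e^{-t/B}\mathcal PK_tf.
$$

Fix an integer $l\ge2$, and redefine

$$
q=\Big\lceil\frac{\ln(1/\eta_1)}{l\ln l}\Big\rceil,\qquad m=ql,\qquad \chi=\chi_{2m},\qquad Y=\hat\chi(\partial_u)e_1.
$$

In this subsection the constants $C$ do not depend on $l$, and $\eta_1$ is small depending on $l$.

*Step 1: extrapolation in $t$.* For $u\in I$ and $0\le i\le m$, let $y(t)=m^{-i}\partial_u^iY(u,t)$. By (A.1) and (A.2), $y$ is analytic and bounded by $C^m$ on $|t|\le\sqrt m$. Its weak norm on $[t_-,t_+]$ is at most $C^m\eta_1$.

Fix a disc centred at zero that contains $[t_-,t_+]$ and the points $j$ and $\omega+j$ for $0\le j\le l$. On this disc, $y$ differs by at most $C^m\eta_1$ from its Taylor polynomial of degree $d=\lceil3\ln(1/\eta_1)/\ln m\rceil$.

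A polynomial of degree $d$ is bounded on the disc by $C(l)^d$ times its weak norm. To see this, test it against its conjugate times $(t-t_-)^4(t_+-t)^4$, and use the inequalities of Markov and Bernstein. Since $d=o(m)$, we conclude that

$$
|m^{-i}\partial_u^iY(u,t)|\le C^m\eta_1\quad\text{on the disc.} \tag{B.6}
$$

*Step 2: a differential-difference equation.* Define

$$
H(s)=\sum_{i<q}p_1^{(i)}(0)s^{q-1-i},\qquad V(s)=s^qe^{-\Psi(s)}-H(s).
$$

The function $V$ is the Laplace transform of $p_1^{(q)}$. Lemma 1 therefore gives $|V|\le Cq!$ on $\operatorname{Re}s\ge1$.

Let $S$ be the shift $t\mapsto t+1$, and set $\mathcal A=\partial_u^qS-H(\partial_u)$. Then

$$
\mathcal AK_tg=V(\partial)K_tg,\qquad \mathcal A(e^{-t/B}K_tg)=e^{-t/B}V_1(\partial)K_tg,
$$

where $V_1=(e^{-1/B}-1)s^qe^{-\Psi}+V$. It follows that

$$
m^{-m}\mathcal A^lY=m^{-m}(\hat\chi V^l)(\partial)K_th_1-\Delta'e^{-t/B}K_tG, \tag{B.7}
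$$

with $G=\mu(\partial)f$ and $\mu=m^{-m}\hat\chi\Psi V_1^l$.

Evaluate (B.7) at $u\in I$ and $t\in\{0,\omega\}$. The operator $m^{-q}\mathcal A$ is a polynomial in $\partial_u/m$ and $S$, and the moduli of its coefficients have a bounded sum. By (B.6), the left side is therefore at most $C^m\eta_1$. The first term on the right is at most

$$
C^mm^{-m}(q!)^l\le C^ml^{-m}\le C^m\eta_1.
$$

Consequently,

$$
|\Delta'|\max_I\,(|G|+|K_\omega G|)\le C^m\eta_1. \tag{B.8}
$$

*Step 3: the signal survives.* We have $|V_1(s)|\le C(|s|+q)^q$. Hence (A.2) gives $|\mu(s)|\le A|s|^{-3}$ with $A=C^m$.

Take $\sigma=C_7m$ with $C_7\ge1$, so that $\sigma\ge2q$. For large $q$, the first term of $V_1(\sigma)$ dominates the second, and $|V_1(\sigma)|\ge b\sigma^{q-1}$. For $C_7$ large, independently of $l$, we get

$$
|\mu(\sigma)|\ge e^{-\delta\sigma/2}(b/\sigma)^l\ge Ae^{-\delta\sigma}.
$$

Lemma 2 now bounds the maximum in (B.8) below by $e^{-Cm}$. Thus

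$$
|\Delta_\alpha|\le C^m\eta_1\le\eta_1^{\,1-C/\ln l}.
$$

Since $l$ is arbitrary, $|\Delta_\alpha|\le\eta_1^{1-o(1)}$.

Together with (B.5), this gives $\Delta\le\eta^{1-o(1)}$. Hence $\Delta^2=o(\eta)$, and $\eta$ is of order $\varepsilon$. This proves Proposition 1 and Theorem 1. ∎

## C Proof of the Lower Bounds

In this appendix $[t_-,t_+]\subset(0,\infty)$ is the full range of evolution times on the window, and $D=[u_-,u_+]\times[t_-,t_+]$.

### C.1 Monodromy of the Kernel

Define polynomials $a_j(t)$ by

$$
\exp\Big(-\frac{2\pi it\,\xi}{1-\xi}\Big)=\sum_{j\ge0}a_j(t)\xi^j. \tag{C.1}
$$

Then $a_1(t)=-2\pi it$, and $|a_j(t)|\le C2^j$ on $[t_-,t_+]$. Substituting $\xi=y/(1+y)$ and comparing powers of $y$ gives

$$
\frac{(-2\pi it)^j}{j!}=\sum_{l=1}^j(-1)^{j-l}\binom{j-1}{l-1}a_l(t),\qquad j\ge1. \tag{C.2}
$$

**Lemma 3.** *The following statements hold uniformly for $t\in[t_-,t_+]$.*

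*(i) The kernel $p_t$ extends analytically to $\operatorname{Re}v>0$. On each half-plane $\operatorname{Re}v\ge v_0>0$ it satisfies $|p_t(v)|\le Ce^{C\sqrt{|v|}}$.*

*(ii) For $j\ge1$, the function $p_{j,t}(v)=p_t(v-2\pi ij)$ continues to the region $|\operatorname{Im}v|<2\pi$, $-\pi/2<\arg v<5\pi/2$ of the logarithmic surface. It is bounded by $C^j$ on compact subsets. It is $O(|v|^{b-1})$ at the origin for $0\le\arg v\le2\pi$, and*

$$
p_{j,t}(v)-p_{j,t}(e^{2\pi i}v)=a_j(t)\,p_t(v),\qquad v>0. \tag{C.3}
$$

*Proof.* We have $p_t(v)=(2\pi i)^{-1}\int e^{sv-t\Psi(s)}ds$ along a Hankel contour around $(-\infty,0]$. At distance $\epsilon$ from this half-line, $|\Psi|\le C/\epsilon+C\ln(2+|s|)$. Choosing $\epsilon=\min(1/2,|v|^{-1/2})$ proves (i).

For (ii), define

$$
\Xi_t(v)=\frac1{2\pi i}\int_0^{\infty e^{i\varphi}}e^{sv-t\Psi(s)}\,ds,\qquad |\varphi|<\pi.
$$

Rotating the ray continues $\Xi_t$ to $-\pi/2<\arg v<5\pi/2$. For $v>0$, the two determinations join into a Hankel contour, so $\Xi_t(v)-\Xi_t(e^{2\pi i}v)=p_t(v)$. The bound $|e^{-t\Psi}|\le C(1+|s|)^{-t}$ on the rays gives $\Xi_t(v)=O(|v|^{b-1})$. It therefore suffices to show that $p_{j,t}-a_j(t)\Xi_t$ extends from $v>0$ to $\mathbb S$, with bound $C^j$ on compact sets.

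Put $\xi=e^{2\pi is}$. Then $2\pi i\,p_{j,t}(v)=\int e^{sv}\xi^{-j}e^{-t\Psi}ds$ along the contour $-i-\infty\to-i\to i\to i-\infty$. The vertical segment contributes an entire function of $v$. The lower ray can be turned vertically downwards, where $\xi^{-j}$ decays, so its contribution is analytic in $\mathbb S$.

On the upper ray we use the reflection formula for $\psi$, in the form

$$
\Psi=\Psi_++\frac{2\pi i\,\xi}{1-\xi},\qquad \Psi_+(s)=\tfrac12[\psi(-s)+\psi(-s-2)]+i\pi+\gamma_E-\tfrac34.
$$

The function $\Psi_+$ is analytic outside $[-2,\infty)$. By (C.1),

$$
\xi^{-j}e^{-t\Psi}=a_j(t)e^{-t\Psi}+\sum_{l<j}a_l(t)\xi^{l-j}e^{-t\Psi_+}+O(C^j|\xi|),\qquad \operatorname{Im}s\ge1,
$$

with an analytic remainder. We treat the three terms in turn.

- The first contributes $2\pi i\,a_j(t)\Xi_t(v)$ plus an entire function.
- For the sum, deform the ray to $i\to i-3\to-3-i\infty$. Every $\xi^{l-j}$ decays there at least as fast as $e^{-2\pi|\operatorname{Im}s|}$.
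- For the remainder, turn the ray vertically upwards, where $\xi$ decays at the same rate.

The last two contributions are analytic in $\mathbb S$. All the analytic pieces are bounded by $C^j$ on compact sets. ∎

### C.2 Imitating a Signal with the Unmeasured PDF

**Proposition 2.** *Let $g\in L^1(0,u_+)$ be real-analytic near $[u_-,u_+]$, and let $\varpi$ be real-analytic on $[t_-,t_+]$. Let $J\subset(0,u_-)$ be a non-degenerate compact interval, and set*

$$
d(R)=\inf\Big\{\sup_D|\varpi(t)K_tg-K_th|:\ h\in C_c^\infty(J),\ \int h=0,\ \|h\|_{C^r}\le R\Big\}.
$$

*For large $R$, we have $d(R)\le\exp\{-b(\ln R/\ln\ln R)^{1/3}\}$. If $\varpi(t)=t$, then $d(R)\le R^{-b}$.*

*Proof.* For a signed measure $\phi$ on $D$ of total variation at most one, put $\Phi(z)=\int p_t(u-z)\,d\phi$. By the Hahn–Banach theorem,

$$
d(R)=\sup_\phi\Big[\int\varpi K_tg\,d\phi-\sup_h\int\Phi h\Big].
$$

The first integral is bounded, so we need only consider $\phi$ for which $|\int\Phi h|\le C\|h\|_{C^r}/R$ for all mean-zero $h\in C_c^\infty(J)$.

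Take $h$ to be the derivative of a bump of unit mass and width $R^{-1/(r+3)}$. Since $\Phi''$ is bounded on $J$, this gives $|\Phi'|\le CR^{-b}$ on the middle half of $J$. Hence $|\Phi-\Phi_0|\le CR^{-b}$ there, for a bounded constant $\Phi_0$.

Choose $u'$ between $\max J$ and $u_-$. By Lemma 3(i), the function $(\Phi-\Phi_0)e^{-C\sqrt{u_--z}}$ is bounded on $\operatorname{Re}z<u'$. Map this half-plane to the unit disc. A fixed small neighbourhood of $2\pi ij$ then lies at distance at least $b/j^2$ from the unit circle. Propagation of smallness and the three-circles theorem give

$$
|\Phi(z+2\pi ij)-\Phi_0|\le C^jR^{-b/j^2}\quad\text{for $z$ near }0. \tag{C.4}
$$

Let $\mathcal L$ be a path that runs from $0$ along the real axis to a point just left of $u_-$. It then circles $[u_-,u_+]$ once counterclockwise, within the domain of analyticity of $g$, and returns to $0$. By Lemma 3(ii),

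$$
\Phi_j(z)=\int p_{j,t}(u-z)\,d\phi
$$

continues $\Phi(z+2\pi ij)$ along a fixed neighbourhood of $\mathcal L$, with bound $C^j$. So (C.4) holds for $\Phi_j-\Phi_0$ along all of $\mathcal L$, with a smaller $b$.

Collapsing the path and using (C.3) gives

$$
\int_{\mathcal L}p_{j,t}(u-z)g(z)\,dz=a_j(t)K_tg(u).
$$

Since $\int_{\mathcal L}g\,dz=0$, the constant $\Phi_0$ drops out, and we obtain

$$
\Big|\int a_j(t)K_tg\,d\phi\Big|\le C^jR^{-b/j^2}. \tag{C.5}
$$

The case $j=1$ proves the claim for $\varpi(t)=t$.

For general $\varpi$, approximate $\varpi(t)/t$ on $[t_-,t_+]$ to within $Ce^{-bm}$ by a polynomial of degree less than $m$. Its coefficients are at most $C^m$. Then (C.2) and (C.5) give

$$
d(R)\le Ce^{-bm}+e^{Cm\ln m}R^{-b/m^2}.
$$

Taking $m$ to be a small multiple of $(\ln R/\ln\ln R)^{1/3}$ completes the proof. ∎

### C.3 Proof of Theorems 2 and 3

Condition (R) implies that $\mathcal Pf\in L^1(0,u_+)$. It also implies that $\mathcal Pf$ is analytic near $[u_-,u_+]$. Indeed, for $u_0$ slightly below $u_-$,

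$$
\mathcal Pf(u)=\int_0^{u_0}f(z)\Pi(u-z)\,dz+\int_{u_0}^u[f(z)-f(u)]\Pi(u-z)\,dz-f(u)\int_{u-u_0}^\infty\Pi(v)\,dv,
$$

and each term is analytic there.

Along each of the following parameter paths, the derivative of the prediction is $\nu_c\,\varpi K_tg$.

| Path | $\varpi$ | $g$ |
|---|---|---|
| $c\mapsto c+\Delta$ | $w$ | $f$ |
| $\alpha\mapsto\alpha+\Delta$ | $\kappa$ | $\mathcal Pf$ |
| $(\alpha,\beta_0)\mapsto((1+\Delta)\alpha,\ \beta_0/(1+\Delta))$ | $t$ | $\mathcal Pf$ |
| $\alpha\mapsto(1+\Delta)\alpha$, frozen coupling | $t$ | $\mathcal Pf$ |

By (P) and continuity, we can choose $J$ on which $f$ is bounded below by a positive constant. Put $R=n^{1/8}$, and let $\bar d$ be the relevant upper bound in Proposition 2. Choose $h$ with approximation error at most $2\bar d$, and set

$$
\Delta=n^{-1/2}\min\{\bar d^{-1/2},\,n^{1/24}\}.
$$

Then $\|\Delta h\|_{C^r}\le n^{-1/3}$, so $f-\Delta h\in\mathcal F_n(f)$ for large $n$.

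Move the parameters by $\Delta$ along the path, and replace $f$ by $f-\Delta h$. The first two $t$-derivatives of $p_t$ are locally integrable, uniformly for $t$ in compact subsets of $(0,\infty)$. Taylor's formula therefore bounds the change in the prediction, uniformly on $W$, by

$$
C\Delta\bar d+C\Delta^2R=o(n^{-1/2}).
$$

The Kullback–Leibler divergence between the two data distributions tends to zero, and so does their total variation distance. At the truth, a locally valid interval thus contains both parameter values with probability at least $1-2\gamma-o(1)$. Inserting the two bounds for $\bar d$ proves Theorems 2 and 3. ∎

## D Proof of Theorem 4

Choose a test function $\zeta$ as in Appendix B.1 such that $g_f(\tau)=\langle\zeta,F_f(\cdot,\tau)\rangle$ is not identically zero. By (5.1), the functions $g_{f'}$ are entire and bounded by $Ce^{C|\tau|^2}$, uniformly over admissible $f'$.

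For large $z=1/\alpha_s$ in a sector $|\arg z|\le3\pi/4$, $\ln Q^2$ is a positive multiple of $z$ plus $O(\ln|z|)$. For $c\ne0$, Rouché's theorem therefore gives exponentially many zeros of $\nu_c$ in $|\tau|\le R$. Montel's theorem and the zero count of Appendix B.1 show that $\Delta_c=c-c'$ tends to zero with $\varepsilon$.

The same count shows that $wg_f$ has a pole when $c\ne0$.

When $c=0$ and the running has at least two loops, $wg_f=kg_f$ is multivalued. To see this, write $d\ln Q^2=d\alpha_s/\beta(\alpha_s)$. The residue of $1/\beta$ at zero is $\beta_1/\beta_0^2$, which is not an integer for $n_f=3,4,5$. The residues of this rational function sum to zero, so some other zero of $\beta$ also has a non-integer residue. Continuing around that zero changes $Q^2$.

Linearising as before gives $g_{f'}-g_f=\Delta_c\,wg_f+O(\eta)$ in the weak norm on the $\tau$-window, where $\eta=C(\varepsilon+\Delta_c^2)$. The left side is within $\eta$ of its Taylor polynomial $P_d$, for some

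$$
d\le C\,\frac{\ln(1/\eta)}{\ln\ln(1/\eta)}.
$$

Thus $Z=\Delta_c\,wg_f-P_d$ has weak norm at most $C\eta$. By the polynomial inequality of Appendix B.3, $Z$ is bounded by $A=C^d(\eta+|\Delta_c|)$ near any fixed path that avoids the singularities of $w$.

Mollification turns the weak bound into a pointwise bound $C\eta^\vartheta A^{1-\vartheta}$ on a subinterval of the window. Propagation of smallness extends this bound along the path, with a smaller $\vartheta$.

Now take a non-zero Laurent coefficient of negative order at the pole, or the difference of the two branches. The polynomial drops out, leaving

$$
|\Delta_c|\le C\eta^\vartheta\big[C^d(\eta+|\Delta_c|)\big]^{1-\vartheta}.
$$

Hence $|\Delta_c|\le C^d\eta$. In particular $\Delta_c^2=o(\eta)$, so $\eta$ is of order $\varepsilon$, and the theorem follows. ∎
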